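# An Oracle Inequality for Cross-Validated, Clipped Varying-Coefficient Estimators under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel varying-coefficient estimator for mixed data, which includes local polynomial regression, when all smoothing parameters are chosen by leave-one-out cross-validation. We assume i.i.d. data, a bounded regression function, sub-exponential errors, and a compactly supported piecewise polynomial kernel with no break at the origin, such as Epanechnikov's. Fitted values are clipped at a level above the bound on the regression function. The regressors need have no density, moments, independence structure or invertible design matrix, and the bandwidth search is unrestricted. For fixed numbers of regressors and qualitative cells, the integrated squared error of the cross-validated fit is then at most $1+\varepsilon$ times that of the best fit in hindsight, plus $(\log n)^C/(\varepsilon n)$, with high probability. In this sense a fully nonparametric specification reverts to any semiparametric or parametric specification nested in it. The remainder grows linearly with the number of qualitative cells. An example with logarithmically many nested factors shows that this growth is unavoidable for near-minimizers of the criterion.

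Keywords: Leave-one-out cross-validation, local polynomial regression, singular design, irrelevant regressors, oracle inequality.

## 1 Introduction

The varying-coefficient model of Hastie & Tibshirani (1993) and the discrete kernel of Aitchison & Aitken (1976) were combined by Li & Racine (2007, 2010) into one estimator for qualitative and quantitative data. Depending on its smoothing parameters, that estimator is pooled least squares, cell-by-cell least squares, a semiparametric fit, or local linear regression. Its appeal rests on the hope that cross-validation will choose well among these. In their application to school data, Li & Racine (2007) put the linear regressor among the smoothing variables as well. They argue that the method is then fully nonparametric, yet falls back on the semiparametric model when that model is adequate.

Their theory does not cover this claim. When the linear regressors $X$ are among the smoothing variables $Z$, the matrix $E(XX'\mid Z)$ has rank at most one, whereas the analysis inverts it. They also leave aside irrelevant regressors that depend on the relevant ones, and models with no relevant continuous regressor. The method of proof expands the cross-validation function around a nonrandom leading term, and that term has to be found afresh for each kind of design. Regular designs likewise underlie Härdle & Marron (1985) and Hall, Li & Racine (2007) for local constant fits, and Xia & Li (2002) and Li & Racine (2004) for local polynomial and local linear fits. Li, Ouyang & Racine (2013) treat purely qualitative $Z$. Schafgans & Zinde-Walsh (2026) extend the local constant theory to certain singular designs.

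The distribution-free literature does not fill the gap. Stone (1977) and Kohler (2002) prove universal consistency for modified local linear and local polynomial estimators, but not with leave-one-out bandwidths. Oracle inequalities for sample splitting and $K$-fold validation (Györfi, Kohler, Krzyżak & Walk 2002, ch. 7; Conn & Li 2019) concern fits to a reduced training sample. The leave-one-out bounds of Györfi et al. (2002, ch. 8) concern local averages and a finite list of bandwidths. Those of Avelin & Viitasaari (2022) require stability. Local least squares is not a local average, and under a general design it is not stable: its weights are signed and unbounded, and one observation can change the fit everywhere.

We show that leave-one-out cross-validation nevertheless works under every design with finitely many qualitative cells. We require a bounded regression function, sub-exponential errors, a kernel of Epanechnikov type and clipped fitted values. The cross-validation function then tracks the realized loss of the full-sample fit, simultaneously over all smoothing parameters. We know of no earlier result of this kind even for local linear regression on one variable.

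Section 2 defines the estimator and Section 3 states the main theorems. Section 4 examines their sharpness. Section 5 applies them to nested specifications, consistency and rates, and Section 6 summarizes. Proofs are in the appendices.

## 2 Kernel Estimation with a Possibly Singular Design

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be i.i.d. with law $P$. Here $X_i\in\mathbb R^p$ and $Z_i=(Z_i^c,Z_i^d)$, where $Z_i^c\in\mathbb R^q$ and $Z_i^d$ has $r$ qualitative components. Let $m<\infty$ be the number of points, or *cells*, in the support of $Z^d$. We allow $q=0$, and $r=0$ with $m=1$. Write

$$Y_i=g(X_i,Z_i)+u_i,\qquad E(u_i\mid X_i,Z_i)=0 .$$

The varying-coefficient model states that $g(x,z)=x'\beta(z)$, but our main theorems do not assume it. The only condition on $P$ is that, for some constants $B_0$ and $\sigma$,

$$|g|\le B_0,\qquad E\big(e^{|u|/\sigma}\mid X,Z\big)\le 2. \tag{1}$$

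For $\gamma=(h,\lambda)$ in $\Gamma=(0,\infty]^q\times[0,1]^r$, the kernel is

$$K_\gamma(Z_j,z)=\prod_{s=1}^q w\Big(\frac{Z^c_{js}-z^c_s}{h_s}\Big)\prod_{s=1}^r\lambda_s^{\mathbf 1(Z^d_{js}\ne z^d_s)},$$

with $0^0=1$. We assume that

$$\begin{gathered}w:\mathbb R\to[0,1]\text{ vanishes outside }[-1,1]\text{ and has finitely many polynomial pieces;}\\ w(0)=1,\text{ and }w\text{ is a single polynomial in a neighborhood of }0.\end{gathered} \tag{2}$$

The uniform, Epanechnikov, biweight and triweight kernels satisfy (2) after rescaling. Setting $h_s=\infty$ or $\lambda_s=1$ removes a variable from the kernel.

Let $A(z)=\sum_jK_\gamma(Z_j,z)X_jX_j'$ and $b(z)=\sum_jK_\gamma(Z_j,z)X_jY_j$. Weighted least squares determines the fitted value at $(x,z)$ exactly when $x$ is in the range of $A(z)$. We fix $B>B_0$ and put

$$G_\gamma(x,z)=x'A(z)^+b(z)\,\mathbf 1\{x\in\operatorname{range}A(z)\},\qquad \hat g_\gamma=\max\{-B,\min\{B,G_\gamma\}\}, \tag{3}$$

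where $A^+$ is the Moore–Penrose inverse. Where $A(z)$ is invertible, this is the Li–Racine fit clipped at $\pm B$. Some safeguard is needed for risk bounds, because an unclipped local linear fit can have infinite variance (Seifert & Gasser 1996).

The fit is unchanged by invertible linear transformations of $X$. Hence, if $X$ lists the monomials in $Z^c$ of degree at most $k$, then (3) is clipped local polynomial regression of degree $k$.

Let $\hat g_{\gamma,-i}$ be (3) computed without observation $i$, and let $M(z)\in[0,1]$ be any fixed measurable weight. No trimming is required, so $M\equiv1$ is allowed. Define

$$CV(\gamma)=\frac1n\sum_{i=1}^n\big[Y_i-\hat g_{\gamma,-i}(X_i,Z_i)\big]^2M(Z_i),\qquad L(\gamma)=\int(\hat g_\gamma-g)^2M\,dP .$$

Thus $L(\gamma)$ is the random integrated squared error of the fit to all $n$ observations. The infimum of $CV$ need not be attained, so we let $\hat\gamma$ be any measurable choice with

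$$CV(\hat\gamma)\le\inf_{\gamma\in\Gamma}CV(\gamma)+1/n. \tag{4}$$

## 3 Analysis Allowing for Arbitrary Designs

A leading-term expansion is not available at this level of generality. For example, take $p=1$, $q=r=0$ and $M\equiv1$. Let $X=n$ with probability $1/n$ and $X=1$ otherwise, and let $Y=\mathbf 1(X=1)$. With probability near $1/e$ the large value is absent from the sample, and $L=O(1/n)$. Otherwise the estimated slope is at most $1/n$, and $L$ is near one. So the loss is not close to any nonrandom quantity, and we compare $CV$ with $L$ directly.

**Theorem 3.1.** *Assume (1), (2) and $B>B_0$. There is a constant $C$, depending only on $p,q,w,B_0,B,\sigma$, with the following property. For every $n\ge3$, $t\ge r+\log n$ and $\varepsilon\in(0,1]$, with probability at least $1-e^{-t}$,*

$$\Big|CV(\gamma)-\frac1n\sum_{i=1}^nu_i^2M(Z_i)-L(\gamma)\Big|\le\varepsilon L(\gamma)+\frac{m\,t^C}{\varepsilon n}\qquad\text{for all }\gamma\in\Gamma. \tag{5}$$

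The sum of squared errors in (5) does not involve $\gamma$. This gives the oracle inequality.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, and with a larger $C$, every $\hat\gamma$ satisfying (4) obeys*

$$L(\hat\gamma)\le(1+\varepsilon)\inf_{\gamma\in\Gamma}L(\gamma)+\frac{m\,t^C}{\varepsilon n} \tag{6}$$

*with probability at least $1-e^{-t}$. Moreover,*

$$EL(\hat\gamma)\le(1+\varepsilon)\,E\inf_{\gamma\in\Gamma}L(\gamma)+\frac{m(r+\log n)^C}{\varepsilon n}. \tag{7}$$

The benchmark in (6) uses both the sample and the true distribution to pick its bandwidths. For fixed $P$, (6) implies that $L(\hat\gamma)/\inf_\gamma L(\gamma)\to1$ in probability whenever $n\inf_\gamma L(\gamma)$ outgrows every power of $\log n$ in probability.

The remainder does not depend on $h$, although the number of local fits grows as $h$ shrinks. To achieve this we cut the regressor space into blocks smaller than the kernel window. On each block the kernel has finite rank. A counting argument then bounds that block's contribution to $n$ times the error in (5) by a fraction of its loss plus a power of $\log n$. Adding these bounds would be useless, as their sum can exceed the variance of the estimator. The block errors must be shown to cancel.

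The block errors have mean zero, but this alone is not enough, because their means could be driven by rare events like the one in the example. We therefore split each block into a small set of outlying points and a bulk. Given the outlying points, each fitted value in the bulk is essentially a polynomial in a nearly Gaussian vector, divided by a denominator bounded above and below. The size of such a quantity cannot be dominated by rare events, and cancellation follows.

## 4 Finite-Sample Limits

The factor $m$ in (5) might look like an artifact, since only $q+r$ parameters are being tuned. The next result shows that it is real. The design is a multi-level one, with $k$ nested binary groupings.

**Theorem 4.1.** *Let $p=3$, $q=0$, $B=2$ and $M\equiv1$. For integers $k\ge1$ and $n\ge3$ with $2^k\le n/(100\log n)$, there is a distribution with $r=k+1$, $m=2^k+1$ and $Y=X'\beta(Z)\in\{0,1\}$ for which the following holds with probability tending to one as $k\to\infty$. The frequency estimator ($\lambda=0$) has zero loss, while some $\gamma^*\in\Gamma$ satisfies*

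$$CV(\gamma^*)\le\frac1n,\qquad L(\gamma^*)\ge\frac{m}{32n}.$$

Here $r=O(\log n)$, and $\gamma^*$ satisfies (4) because $CV\ge0$. So $m$ cannot be replaced in (5) or (6) by $m^{1-\delta}$ for any $\delta>0$, or by a polynomial in $r$. The theorem concerns near-minimizers. It does not say that an exact minimizer is bad.

## 5 Application

We first return to the specification with $X$ among the smoothing variables. Dropping components of $Z$ from the kernel amounts to restricting $\gamma$ to a face $\Gamma_0$ of $\Gamma$. Under the conditions of Theorem 3.2, with probability at least $1-e^{-t}$ and for all faces at once,

$$L(\hat\gamma)\le(1+\varepsilon)\inf_{\gamma\in\Gamma_0}L(\gamma)+\frac{m\,t^C}{\varepsilon n}.$$

When $\Gamma_0$ gives $X$ infinite bandwidths, this says that the nonparametric specification does essentially as well as the ideally tuned semiparametric one. When $\Gamma_0$ removes irrelevant regressors, it says that including them costs essentially nothing, however they depend on the relevant ones. No relevant continuous regressor is needed. These are statements about loss, and we make no claim about the limits of the selected bandwidths.

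To obtain rates, we bound the risk at fixed $\gamma$. Choose $a_0\in(0,1]$ such that $w$ is a single polynomial and is at least $1/2$ on $[-a_0,a_0]$. For $\lambda\in\{0,1\}^r$, partition the $z$-space into boxes $Q$. Each box has side $a_0h_s$ in the $s$th continuous coordinate, which means the whole line if $h_s=\infty$. Each box also fixes the qualitative coordinates having $\lambda_s=0$. Let $Q^*$ be $Q$ widened by $h_s$ on both sides of each continuous coordinate.

**Theorem 5.1.** *Assume (1), (2) and $B>B_0$. For $h\in(0,\infty]^q$ and $\lambda\in\{0,1\}^r$,*

$$EL(\gamma)\le C\sum_{Q:\,P(Z\in Q)>0}\Big[\min\Big\{P(Z\in Q),\frac1n\Big\}+\inf_{\beta\in\mathbb R^p}E\big\{(g-X'\beta)^2\mathbf 1(Z\in Q^*)\big\}\Big],$$

*where $C$ depends only on $p,q,w,B_0,B,\sigma$.*

The proof localizes a leverage argument used for linear regression by Forster & Warmuth (2002) and Mourtada, Vaškevičius & Zhivotovskiy (2021). In the two corollaries, $P$ is fixed and the conditions of Theorem 3.2 hold.

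**Corollary 5.2.** *Suppose that $g=X'\beta(Z)$ for a measurable $\beta$, and that $E\{|X|^2\mathbf 1(|Z^c|\le R)\}<\infty$ for every $R$. Then $EL(\hat\gamma)\to0$. In particular, clipped and cross-validated local polynomial regression of any fixed degree is consistent for every distribution satisfying (1).*

For rates, let $X$ list the products of a vector $V$ with the monomials in $Z^c$ of degree at most $k$. The Li–Racine estimator has $k=0$, and local polynomial regression has $V=1$. The vector $V$ may contain functions of $Z$. We call a function $\alpha$-Hölder if its derivatives of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$.

**Corollary 5.3.** *Suppose that $E|V|^2<\infty$ and $g=V'\beta(\bar Z)$, where $\bar Z$ is an unknown subvector of $Z$ with $q_1$ continuous components.*

*(i) Suppose that $\beta$ is $\alpha$-Hölder in $\bar z^c\in\mathbb R^{q_1}$ with $0<\alpha\le k+1$. Suppose also that, for some $d>0$, the support of $\bar Z^c$ is covered by $O(h^{-d})$ balls of radius $h$ as $h\to0$. Then $EL(\hat\gamma)=O(n^{-2\alpha/(2\alpha+d)})$.*

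*(ii) If $q_1=0$, then $EL(\hat\gamma)=O((\log n)^C/n)$.*

Any bounded support permits $d=q_1$. The rate in (i) is then the minimax rate of Stone (1982), with no logarithmic loss and no knowledge of $\bar Z$ or $\alpha$.

## 6 Summary

Under (1) and (2), leave-one-out cross-validation of the clipped varying-coefficient estimator satisfies an oracle inequality with leading constant arbitrarily close to one, for every design with finitely many cells. At the level of loss, this establishes the reversion property proposed by Li & Racine. Our argument does not cover the Gaussian kernel or kernels with a break at the origin. The exponent $C$ is not optimized. We do not know whether the factor $m$ can be removed when $r$ is fixed.

## A Proofs of Theorems 3.1 and 3.2

### A.1 Preliminaries

**1. Constants.** The letters $c$ and $C$ denote positive constants depending only on $p,q,w,B_0,B,\sigma$, and $\Lambda$ denotes a power $t^C$. All three may change from line to line.

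The left side of (5) is at most $C(1+\max_i|u_i|)$, hence at most $Ct$ with probability at least $1-e^{-t}$. Since $t\ge\log3>1$, the theorem is trivial if $\varepsilon<1/n$ or if $n$ is below a fixed power of $t$. We therefore assume that $\varepsilon\ge1/n$ and that $n$ exceeds every $\Lambda$ below. In particular, $n$ and $t$ exceed any required constant. Put

$$N=n^3,\qquad \pi=n/N,\qquad \tau=t^3 .$$

An event is *negligible* if its probability is at most $e^{-t^2}$. Note that $n^Ce^{-t^2}\le e^{-t}$. A negligible event contributes less than $N^{-10}$ to the mean of a variable bounded by $n^C$.

**2. Finite populations.** A *population* is a fixed list of points $(Y_i,X_i,Z_i)$, $i\le N$, that occupy at most $m$ cells and have $|Y_i|\le\tau$. Write $g_i=g(X_i,Z_i)$, $M_i=M(Z_i)$ and $K_{ij}=K_\gamma(Z_j,Z_i)$. Point $i$ is *selected* if $\xi_i=1$, where the $\xi_i$ are independent Bernoulli$(\pi)$ variables.

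Let $G_i$ and $\hat g_i$ be the unclipped and clipped fits at $(X_i,Z_i)$ from the selected points other than $i$. Let $\tilde g_i$ be the clipped fit there from all selected points. For $J\subseteq\{1,\dots,N\}$, put

$$\Delta_i=\hat g_i-g_i,\qquad f_i=M_i\big[(Y_i-\hat g_i)^2-(Y_i-g_i)^2\big],$$

$$S_J=\sum_{i\in J}(\xi_i-\pi)f_i,\qquad T_J=\pi\sum_{i\in J}M_i\Delta_i^2 .$$

These quantities depend on $\gamma$. We write $S_{\rm all}$ and $T_{\rm all}$ when $J$ is the whole population. Note that $\hat g_i$ does not depend on $\xi_i$. Also, $f_i$ is a $C\tau M_i$-Lipschitz function of $\hat g_i$ that vanishes at $g_i$.

**3. Blocks.** In each continuous coordinate $s$, group the population values from left to right. A group starts at the smallest unused value $v$ and takes all values in $[v,v+a_0h_s]$. Groups whose indices differ by more than $\lceil1/a_0\rceil$ are more than $h_s$ apart.

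A *block* consists of all points that share a given $Z^d$ and a given group in every coordinate. Its *color* consists of $Z^d$ and its group indices modulo $\lceil1/a_0\rceil+1$. There are at most $Cm$ colors, and

$$K_{ij}\ge2^{-q}\text{ within a block},\qquad K_{ij}=0\text{ between distinct blocks of one color}. \tag{A.1}$$

The grouping in coordinate $s$ depends only on which pairwise distances are at most $a_0h_s$. So $\Gamma$ splits into at most $(N^2+1)^q$ *regions* $\Gamma'$, on each of which the blocks and colors are constant.

Within a block, rescale each continuous coordinate affinely so that its smallest and largest values are 0 and 1, using 0 if it is constant. Call the result $\zeta_j$. For $i,j$ in the block, (2) makes $K_{ij}$ a polynomial of bounded degree in $\zeta_j$. Its coefficients are polynomials in $1/h=(1/h_1,\dots,1/h_q)$, and they are bounded by $C$ on $\Gamma'$.

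Let $s_j\in\mathbb R^D$, with $D\le C$, list the products of the relevant monomials in $\zeta_j$ with the entries of $X_jY_j$ and the upper triangle of $X_jX_j'$. Then

$$K_{ij}X_jX_j'=A_i(s_j),\qquad K_{ij}X_jY_j=b_i(s_j)\qquad(i,j\text{ in the block}). \tag{A.2}$$

Here $A_i(\cdot)$ and $b_i(\cdot)$ are linear maps of norm at most $C$, and $A_i(\cdot)$ has symmetric values. The vectors $s_j$ do not depend on $\gamma\in\Gamma'$.

**4. Two cited results.** The first is Warren's (1968) bound, in the form given by Goldberg & Jerrum (1995). A list of $l$ polynomials of degree at most $d$ in $v\le l$ real variables takes at most $(8edl/v)^v$ sign patterns, zeros included.

The second is Pollard's inequality (Györfi et al. 2002, Theorem 9.1). Suppose a class of functions with values in an interval of length $H$ has an empirical $L_1$ cover of radius $\delta/8$ and size at most $\mathcal N$ on every sample of size $l$. Then all sample means are within $\delta$ of their expectations, except with probability $8\mathcal N\exp\{-l\delta^2/(128H^2)\}$.

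### A.2 Proofs of the theorems

*Proof of Theorem 3.1.* **Step 1: reduction to a finite population.** We shall prove that, for every population, with probability at least $1-n^Ce^{-t^2}$,

$$|S_{\rm all}|\le\varepsilon T_{\rm all}+m\Lambda/\varepsilon\qquad\text{for all }\gamma\in\Gamma. \tag{A.3}$$

To see that this suffices, extend the sample to $N$ i.i.d. observations. By (1), they form a population outside a negligible event. Since $n$ is the mode of $\sum_i\xi_i$, conditioning on $\sum_i\xi_i=n$ multiplies probabilities by at most $N+1$. By exchangeability, (A.3) therefore holds with probability at least $1-n^Ce^{-t^2}$ when the selected points are the first $n$.

Given those $n$ points, the other $N-n$ form an independent test sample. On it, both $f_i$ and $M_i\Delta_i^2$ have mean $L(\gamma)$. Multiplying by $\mathbf 1(|Y_i|\le\tau)$ changes these means by at most $1/n$. Apply Pollard's inequality to the truncated variables, with $\delta=1/n$, $H=C\tau$ and the cover in Lemma A.1(i). Outside a negligible event, both test averages are within $2/n$ of $L(\gamma)$ for all $\gamma$. Hence, uniformly in $\gamma$,

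$$S_{\rm all}=nCV(\gamma)-\sum_{i\le n}u_i^2M_i-nL(\gamma)+O(1),\qquad T_{\rm all}=nL(\gamma)+O(1),$$

and (A.3) gives (5).

**Step 2: independent pieces.** Fix a region $\Gamma'$. Lemma A.4 splits each block $I$ into parts $I_0$ and $I_1$. It also supplies an event $\mathcal E_I$, determined by the $\xi_j$ with $j\in I_0$, whose complement is negligible.

Fix a color and $e\in\{0,1\}$, and let $\mathcal J$ be the family of sets $I_e$ of that color. Condition on all $\xi_j$ outside these sets. If $e=1$, assume that the corresponding events $\mathcal E_I$ hold. By (A.1), each pair $(S_J,T_J)$, $J\in\mathcal J$, is now a function of $\gamma$ and $(\xi_j)_{j\in J}$ alone. These pairs are therefore independent processes on $\Gamma'$.

Drop the subscript $J$ and put $\rho=ET+N^{-5}$. We have $ES=0$, because $f_i$ is free of $\xi_i$. By Lemmas A.3 and A.5 there is a fixed power $\Lambda_0\ge1000$ of $t$ such that

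$$ES^2\le\Lambda_0\rho,\qquad ET^2\le\Lambda_0(\rho+\rho^2)\qquad\text{for each }\gamma\in\Gamma', \tag{A.4}$$

and, outside a negligible event,

$$|S|\le\Lambda_0(1+\sqrt T)\qquad\text{for all }\gamma\in\Gamma'. \tag{A.5}$$

**Step 3: one piece.** Fix a sign and let $U=\pm S-\varepsilon T$. Let $\bar U$ be $U$ clipped to $[-H,H]$, where $H=\Lambda_0^7/\varepsilon$. On (A.5),

$$U\le\Lambda_0^2/\varepsilon-\varepsilon T/2,\qquad\text{and so }U\le\bar U. \tag{A.6}$$

We claim that, with $\eta=\varepsilon/\Lambda_0^{14}$,

$$E\bar U\le-\eta E\bar U^2+N^{-5}. \tag{A.7}$$

Suppose first that $\rho\le\Lambda_0^4/\varepsilon^2$. Then (A.4) gives $EU^2\le\Lambda_0^6\rho$. Since $\bar U\le U+U^2/H$,

$$E\bar U\le-\varepsilon ET+\varepsilon\rho/\Lambda_0\le-\varepsilon\rho/2+N^{-5}.$$

This implies (A.7), because $E\bar U^2\le\Lambda_0^6\rho$.

Suppose next that $\rho>\Lambda_0^4/\varepsilon^2$. Then $ET\ge\rho/2$ and $ET^2\le8\Lambda_0(ET)^2$. By the Paley–Zygmund inequality, $T\ge\Lambda_0^4/(4\varepsilon^2)$ with probability at least $1/(32\Lambda_0)$. So (A.6) gives

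$$E\bar U\le\frac{\Lambda_0^2}{\varepsilon}-\frac{\Lambda_0^3}{256\,\varepsilon}+N^{-10}\le-\frac1\varepsilon=-\eta H^2,$$

which again implies (A.7).

**Step 4: summing the pieces.** We symmetrize with a quadratic offset, as in Liang, Rakhlin & Sridharan (2015). Put $\Phi=\bar U+\eta\bar U^2/2$. Since $\eta H\le1$, we have $|\Phi|\le\frac32|\bar U|$. By (A.7),

$$\bar U-N^{-5}\le\Phi-E\Phi-\tfrac\eta2\big(\bar U^2+E\bar U^2\big).$$

Let a star denote an independent copy, and let $\varsigma_J$ be independent random signs. Jensen's inequality and symmetry give

$$E\exp\Big\{\frac\eta5\Big(\sup_{\Gamma'}\sum_J\bar U_J-1\Big)\Big\}\le E\exp\Big\{\frac\eta5\sup_{\Gamma'}\sum_J\Big[\varsigma_J(\Phi_J-\Phi_J^*)-\frac\eta2\big(\bar U_J^2+\bar U_J^{*2}\big)\Big]\Big\}.$$

Condition on both selections. By Lemma A.1(i), the supremum on the right is within 1 of a maximum over at most $e^{2t^3}$ values of $\gamma$, chosen independently of the signs. For each such value, the expectation over the signs is at most

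$$\exp\sum_J\Big[\frac{\eta^2}{50}(\Phi_J-\Phi_J^*)^2-\frac{\eta^2}{10}\big(\bar U_J^2+\bar U_J^{*2}\big)\Big]\le1 .$$

By Markov's inequality, $\sup_{\Gamma'}\sum_J\bar U_J\le Ct^3/\eta\le\Lambda/\varepsilon$ outside a negligible event.

Now use (A.6), and add over the at most $Cm$ colors and the two values of $e$. A union bound over signs, blocks and regions involves at most $n^C$ negligible events. This proves (A.3). □

*Proof of Theorem 3.2.* Apply (5), with $\varepsilon/3$ in place of $\varepsilon$, at $\hat\gamma$ and at an arbitrary $\gamma$. By (4),

$$(1-\varepsilon/3)L(\hat\gamma)\le(1+\varepsilon/3)L(\gamma)+\frac{6mt^C}{\varepsilon n}+\frac1n .$$

Since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$, this gives (6). For (7), take $t=r+\log n$ and use $L\le4B^2$ on the exceptional event. □

### A.3 Lemmas

**Lemma A.1.** *Each of the following sets of vectors can be divided into at most $e^{t^3}$ subsets of sup-norm diameter at most $N^{-2}$. No bound on the $Y_i$ is needed.*

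*(i) The vectors $(\hat g_i)_{i\le N}$, for a fixed selection, as $\gamma$ ranges over $\Gamma$.*

*(ii) The vectors $(\tilde g_i)_{i\in J}$, for a subset $J$ of a block and fixed $(\xi_j)_{j\notin J}$, as $\gamma$ ranges over $\Gamma'$ and $(\xi_j)_{j\in J}$ ranges over $\{0,1\}^J$.*

*Proof.* First record which piece of $w$ contains each ratio $(Z^c_{js}-Z^c_{is})/h_s$. There are at most $(CN^2)^q$ possible records. Given the record, the matrix $A$ and vector $b$ used at point $i$ have entries that are polynomials of degree at most $C(r+1)$. In (i) the variables are $(1/h,\lambda)$. In (ii), by (A.2), they are $(1/h,\lambda,\theta)$, where $\theta=\sum_{j\in J}\xi_js_j\in\mathbb R^D$.

For all parameter values that occur, $A$ is positive semidefinite and $b$ lies in its range. The signs of the minors of $[A,\ X_i]$ determine whether $X_i$ lies in that range. They also determine a nonsingular principal submatrix $A_{OO}$ of maximal size. If $X_i$ is in the range, the unclipped fit equals $X_{i,O}'A_{OO}^{-1}b_O$. Its position relative to a number $y$ is then given by the sign of

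$$X_{i,O}'\operatorname{adj}(A_{OO})\,b_O-y\det A_{OO}.$$

Let $y$ run over a grid of $[-B,B]$ with mesh at most $N^{-2}$. In all, we have at most $CN^3$ polynomials of degree at most $C(r+1)$ in at most $r+C$ variables. By Warren's bound, the number of combinations of records and sign patterns is at most $e^{Ct^2}\le e^{t^3}$. □

**Lemma A.2.** *In any finite sample, let $\ell_i=X_i'A(Z_i)^+X_i$, where $A$ includes observation $i$. Let $\tilde g_i$ and $\hat g_i$ be the clipped fits at observation $i$ with and without it. Then $0\le\ell_i\le1$ and*

$$|\tilde g_i-\hat g_i|\le4(B+|Y_i|)\,\ell_i .$$

*If $K_{ij}\ge2^{-q}$ for all $i,j$ in a set $I$ of observations, then $\sum_{i\in I}\ell_i\le2^qp$.*

*Proof.* We have $\ell_i=\sup_v\{2v'X_i-v'A(Z_i)v\}$. Thus $A(Z_i)\succeq X_iX_i'$ gives $\ell_i\le1$. Likewise $A(Z_i)\succeq2^{-q}\sum_{j\in I}X_jX_j'$ gives the last assertion, on taking a trace.

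The remaining bound is trivial if $\ell_i\ge1/2$. If $\ell_i<1/2$, deleting observation $i$ leaves the range of $A(Z_i)$ unchanged. The usual deletion formula, applied on that range, shows that the unclipped fits satisfy $\tilde G_i=(1-\ell_i)G_i+\ell_iY_i$. If $|G_i|\le2B+|Y_i|$, they differ by at most $2(B+|Y_i|)\ell_i$. Otherwise both are clipped to the same endpoint. □

The next lemma passes from leave-one-out fits to in-sample fits and then uses uniform convergence. This device goes back at least to Kearns & Ron (1999).

**Lemma A.3.** *Let $J$ be a fixed subset of a block. Given $(\xi_j)_{j\notin J}$, and outside a negligible event, $|S_J|\le\Lambda(1+\sqrt{T_J})$ for all $\gamma\in\Gamma'$.*

*Proof.* Choose one vector $v$ from each subset in Lemma A.1(ii). Let $S_J(v)$ and $T_J(v)$ be $S_J$ and $T_J$ with $v_i$ in place of $\hat g_i$. Then $S_J(v)$ is a sum of independent centered terms bounded by $C\tau$, and its variance is at most $C\tau^2T_J(v)$. Bernstein's inequality and a union bound give $|S_J(v)|\le\Lambda(1+\sqrt{T_J(v)})$ for all chosen $v$, outside a negligible event.

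At unselected points, $\tilde g_i=\hat g_i$. So Lemma A.2 gives $\sum_{i\in J}|\tilde g_i-\hat g_i|\le C\tau$. Hence, for each $\gamma$, some chosen $v$ satisfies $\sum_{i\in J}|v_i-\hat g_i|\le C\tau$. For this $v$ we have $|S_J-S_J(v)|\le C\tau^2$ and $|T_J-T_J(v)|\le C\tau$. □

The following lemma is the main structural step. It uses maximal-volume bases (Awerbuch & Kleinberg 2008) and a version of the outlier removal of Dunagan & Vempala (2004). Write $\partial_j\hat g_i$ for the change in $\hat g_i$ when $\xi_j$ is switched from 0 to 1.

**Lemma A.4.** *Each block $I$ has a partition $I_0\cup I_1$, not depending on $\xi$ or on $\gamma\in\Gamma'$, with $\pi|I_0|\le\Lambda$. There is an event $\mathcal E_I$, determined by $(\xi_j)_{j\in I_0}$ and with negligible complement, for which the following holds.*

*Fix $\gamma\in\Gamma'$ and condition on $(\xi_j)_{j\notin I_1}$, with $\mathcal E_I$ holding. Then there are numbers $\nu_i\in[0,1]$ and vectors $a_j$, indexed by $I_1$, with $\pi\sum_j|a_j|^2\le C$ and*

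$$\nu_i^2\le C\big(E\Delta_i^2+N^{-20}\big). \tag{A.8}$$

*Moreover, outside a negligible event, for all $i,j\in I_1$,*

$$|\Delta_i|\le\Lambda\nu_i+N^{-10},\qquad\text{and}\qquad|\partial_j\hat g_i|\le\Lambda\nu_i|a_j|+2N^{-10}\ \text{ if }\nu_i<1. \tag{A.9}$$

*Proof.* **(a) Removing extreme regressors.** Any finite set of vectors contains a basis of its span that has maximal volume. By Cramer's rule, every member of the set has coordinates in $[-1,1]$ in that basis. Remove such a basis from the $X_i$, $i\in I$, and repeat on what remains, for $k=\lceil t^3/\pi\rceil$ rounds in all. Let $I'$ be the set left over. If it is empty, take $I_1=\emptyset$, and there is nothing more to prove.

Let $\mathcal E_I$ be the event that every set of the form $\{j\in I\setminus I':|v'X_j|\ge y\}$ with at least $k$ members contains a selected point. By Warren's bound there are at most $N^C$ such sets. The complement of $\mathcal E_I$ thus has probability at most $N^Ce^{-t^3}$, which is negligible.

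If $y=\max_{i\in I'}|v'X_i|/p$ is positive, each of the $k$ bases has a member with $|v'X_j|\ge y$. So on $\mathcal E_I$,

$$\sum_{j\in I\setminus I'}\xi_j(v'X_j)^2\ge p^{-2}\max_{i\in I'}(v'X_i)^2\qquad\text{for all }v. \tag{A.10}$$

Change the coordinates of $X$ so that a maximal-volume basis from $I'$ becomes the first $p'$ unit vectors. This does not alter any fit. Now $X_i\in[-1,1]^{p'}\times\{0\}$ for $i\in I'$, and the right side of (A.10) is at least $p^{-3}(v_1^2+\dots+v_{p'}^2)$. From here on we regard these $X_i$ as vectors in $\mathbb R^{p'}$, and we form (A.2) in these coordinates. Then $|s_j|\le C\tau$ for $j\in I'$.

If $p'=0$, all fits on $I'$ vanish. In that case take $I_1=I'$, $a_j=0$ and $\nu_i=\min\{1,|g_i|\}$. So assume $p'\ge1$.

**(b) Removing extreme statistics.** Put $\delta=N^{-40}$, $R=t^2$ and $\mu=1/(16R^2)$. Choose $I_1\subseteq I'$ to minimize

$$\log\det(\Omega+\delta\,\mathrm{Id})+\mu\pi|I'\setminus I_1|,\qquad\text{where }\Omega=\pi\sum_{j\in I_1}s_js_j'.$$

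Comparison with the choice $I_1=I'$ gives $\mu\pi|I'\setminus I_1|\le D\log(1+Cn\tau^2/\delta)\le Ct$. Hence $I_0=I\setminus I_1$ satisfies $\pi|I_0|\le\Lambda$.

Comparison with $I_1\setminus\{j\}$ gives $\log\{1-\pi s_j'(\Omega+\delta\,\mathrm{Id})^{-1}s_j\}\ge-\mu\pi$. Hence

$$s_j'(\Omega+\delta\,\mathrm{Id})^{-1}s_j\le\mu\qquad(j\in I_1). \tag{A.11}$$

Let $\Pi$ project onto the eigenspaces of $\Omega$ with eigenvalue at least $\delta$, and put $a_j=\Omega^{-1/2}\Pi s_j$. Then

$$\pi\sum_{j\in I_1}a_ja_j'=\Pi,\qquad|a_j|^2\le2\mu,\qquad|s_j-\Pi s_j|^2\le D\delta/\pi. \tag{A.12}$$

Define $W=\sum_{j\in I_1}(\xi_j-\pi)a_j$ and $W_i=W-\xi_ia_i$. By Bernstein's inequality in each coordinate, $|W|\le R-1$ outside a negligible event. On that event $W_i$ lies in the ball of radius $R$, and it stays there if any one $\xi_j$ is changed.

**(c) A rational approximation.** Fix $i\in I_1$, and consider the weighted sum of squares that defines $G_i$. Only the terms with $j\notin I_1$ involve the last $p-p'$ coefficients. Minimizing their sum over those coefficients leaves a quadratic $\beta'A_i^0\beta-2\beta'b_i^0+\text{const}$ on $\mathbb R^{p'}$. This quadratic is fixed by the conditioning. By (A.1) and (A.10), $A_i^0\succeq2^{-q}p^{-3}\,\mathrm{Id}$. The fit is therefore determined, and $G_i=X_i'\beta(\theta)$, where

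$$\beta(\theta)=\{A_i^0+A_i(\theta)\}^{-1}\{b_i^0+b_i(\theta)\},\qquad\theta=\sum_{j\in I_1\setminus\{i\}}\xi_js_j .$$

The whole profiled sum of squares is nonnegative, and it is at most $N\tau^2$ at $\beta=0$. Hence $|\beta(\theta)|\le C\sqrt N\tau$.

Put $\bar\theta=\pi\sum_{j\in I_1}s_j$ and $\theta^\circ=\bar\theta+\Pi(\theta-\bar\theta)=\bar\theta+\Omega^{1/2}W_i$. By (A.12), $|\theta^\circ-\theta|\le CN^{3/2}\sqrt\delta$. So $A_i^0+A_i(\theta^\circ)\succeq c\,\mathrm{Id}$. We also have the identity

$$\beta(\theta^\circ)-\beta(\theta)=\{A_i^0+A_i(\theta^\circ)\}^{-1}\{b_i(\theta^\circ-\theta)-A_i(\theta^\circ-\theta)\beta(\theta)\}.$$

It follows that, for every selection from $I_1$,

$$|G_i-g_i-F_i(W_i)|\le N^{-10},\qquad\text{where }F_i(y)=X_i'\beta(\bar\theta+\Omega^{1/2}y)-g_i. \tag{A.13}$$

Here $y$ ranges over the image of $\Pi$, which we identify with a Euclidean space of dimension at most $D$. By Cramer's rule, $F_i=\varphi_i/\psi_i$ for polynomials of degree at most $p$, with

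$$\psi_i(y)=\frac{\det\{A_i^0+A_i(\bar\theta+\Omega^{1/2}y)\}}{\det\{A_i^0+A_i(\bar\theta)\}}.$$

**(d) The denominator.** Fix $v\in\mathbb R^{p'}$ and write $v'A_i(\cdot)v=\langle\alpha,\cdot\rangle$. Then $|\alpha|\le C|v|^2$, and $\langle\alpha,s_j\rangle=K_{ij}(v'X_j)^2\ge0$. Put $\|\alpha\|_*^2=\alpha'(\Omega+\delta\,\mathrm{Id})\alpha$. By (A.11), $\langle\alpha,s_j\rangle\le\sqrt\mu\|\alpha\|_*$. Therefore

$$\|\alpha\|_*^2=\delta|\alpha|^2+\pi\sum_{j\in I_1}\langle\alpha,s_j\rangle^2\le\|\alpha\|_*\big(\sqrt\delta|\alpha|+\sqrt\mu\langle\alpha,\bar\theta\rangle\big).$$

For $|y|\le R$, this gives

$$|v'A_i(\Omega^{1/2}y)v|\le R\|\alpha\|_*\le\tfrac12\,v'\{A_i^0+A_i(\bar\theta)\}v .$$

So $2^{-p}\le\psi_i\le2^p$ on the ball of radius $R$. In particular, the coefficients of $\psi_i$ are bounded by $C$. Writing $\|\varphi_i\|$ for the Euclidean norm of the coefficients of $\varphi_i$, we obtain

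$$|F_i(y)|+|\nabla F_i(y)|\le\Lambda\|\varphi_i\|\qquad(|y|\le R).$$

Set $\nu_i=\min\{1,\|\varphi_i\|\}$. Clipping is 1-Lipschitz and fixes $g_i$, and $|\Delta_i|\le2B$. So (A.13) yields (A.9).

**(e) The numerator.** We claim that, for large $n$ and every polynomial $\varphi$ of degree at most $p$,

$$P\big(|\varphi(W_i)|\ge c\|\varphi\|\big)\ge3/4 .$$

Suppose not. Then there is a sequence of instances with $n\to\infty$, a fixed dimension, and polynomials $\varphi^{(l)}$ of unit norm, such that $|\varphi^{(l)}(W_i)|<1/l$ with probability above $1/4$. We may assume that $\varphi^{(l)}\to\varphi\ne0$. Along the sequence, $\mu\to0$ and $\pi\to0$. By (A.12) and the Lindeberg theorem, $W_i$ converges in law to a standard normal vector. A nonzero polynomial in such a vector has no atom at zero, which is a contradiction.

Thus $|F_i(W_i)|\ge c\|\varphi_i\|$ with probability at least $1/2$. Also, $|\Delta_i|\ge\min\{B-B_0,\,|G_i-g_i|\}$. By (A.13), $|\Delta_i|\ge c\nu_i-N^{-10}$ with probability at least $1/2$. This proves (A.8). □

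**Lemma A.5.** *Let $J$ be $I_0$ or $I_1$, and condition on $(\xi_j)_{j\notin J}$. If $J=I_1$, assume that $\mathcal E_I$ holds. For each $\gamma\in\Gamma'$, with $\rho=ET_J+N^{-5}$,*

$$ES_J^2\le\Lambda\rho,\qquad ET_J^2\le\Lambda(\rho+\rho^2).$$

*Proof.* First let $J'\subseteq J$ be any fixed set with $\pi\sum_{J'}M_i\le\Lambda$. By the Cauchy–Schwarz inequality,

$$S_{J'}^2\le C\tau^2\Big(\sum_{J'}|\xi_i-\pi|M_i\Big)\Big(\sum_{J'}|\xi_i-\pi|M_i\Delta_i^2\Big).$$

By Bernstein's inequality, the first sum is at most $\Lambda$ outside a negligible event. The second has mean at most $2ET_J$, because $\Delta_i$ is independent of $\xi_i$. Hence

$$ES_{J'}^2\le\Lambda\rho. \tag{A.14}$$

For $J=I_0$, take $J'=J$ and note that $T_J\le\Lambda$. This proves both claims.

Now let $J=I_1$. By (A.8), $\pi\sum_JM_i\nu_i^2\le C\rho$. By (A.9), $T_J\le\Lambda\rho$ outside a negligible event, which proves the second claim. If $\rho\ge1$, the first claim follows from Lemma A.3.

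Suppose then that $\rho<1$. The set $J'=\{i\in J:\nu_i=1\}$ has $\pi\sum_{J'}M_i\le C$, so (A.14) applies to it. It remains to treat $J''=J\setminus J'$. For $i\ne j$, expanding $f_i$ in $\xi_j$ and $f_j$ in $\xi_i$ gives

$$E\{(\xi_i-\pi)(\xi_j-\pi)f_if_j\}=\pi^2(1-\pi)^2E(\partial_jf_i\,\partial_if_j).$$

Together with (A.9), this yields

$$ES_{J''}^2\le\pi\sum_{i\in J''}Ef_i^2+\pi^2\sum_{i,j\in J''}E(\partial_jf_i)^2\le\Lambda\rho+\Lambda\Big(\pi\sum_{i\in J}M_i\nu_i^2\Big)\Big(\pi\sum_{j\in J}|a_j|^2\Big)\le\Lambda\rho .$$

Since $S_J=S_{J'}+S_{J''}$, the proof is complete. □

## B Proof of Theorem 4.1

**The distribution.** The cells are the *leaves* $a\in\{0,1\}^k$ and one extra cell $*$. For $s\le k$, the $s$th qualitative regressor is the prefix $(a_1,\dots,a_s)$ on a leaf, and it takes a separate value on $*$. The last regressor indicates the cell $*$.

With $n$ and $k$ fixed, we shall take $\delta$ small, then $\Xi$ large, and then $\omega$ small. Put

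$$x_a=\sum_{s=1}^ka_s\delta^{s-1},\qquad\kappa=\omega\delta^{2(k-1)},\qquad\eta^2=\Xi\kappa/n .$$

Each leaf $a$ carries four atoms.

| Type | $X'$ | $Y$ |
|---|---|---|
| 0 | $(1,\ x_a,\ x_a^2)$ | 0 |
| 1 | $\eta\,(1,\ x_a,\ x_a^2)$ | 0 |
| 2 | $(0,\ 1,\ 2x_a)$ | 0 |
| 3 | $(0,\ 0,\ 1/\Xi)$ | 1 |

The cell $*$ carries one atom, with $X'=(\delta,0,-1/\delta)$, $Y=0$ and probability $1/2$. Each type 0 atom has probability $1/n$. The other atoms share the remaining probability equally.

Identify $\beta\in\mathbb R^3$ with the polynomial $\phi(x)=\beta_0+\beta_1x+\beta_2x^2$. Then $Y=X'\beta(Z)$ exactly, with $\phi(x)=\Xi(x-x_a)^2$ on leaf $a$ and $\phi=0$ on $*$.

Let $n_0$ count the type 0 observations, and let $n_*$ count the observations in $*$. By Chernoff's and Chebyshev's inequalities, the following hold with probability tending to one:

- every atom not of type 0 is observed at least twice;
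- $1\le n_0\le n_*$;
- at least $2^k/4$ leaves contain no type 0 observation.

For the last statement, the indicators of the empty leaves are negatively correlated and have mean $(1-1/n)^n\ge1/3$. We work on this event. Types 1, 2 and 3 span $\mathbb R^3$ in each leaf, so the frequency estimator has zero loss. There are finitely many possible sample configurations, so the limits below are uniform over them.

**The smoothing parameters.** Define $\gamma^*$ by

$$\lambda_s=\delta^2\ \ (s<k),\qquad\lambda_k=\omega,\qquad\lambda_{k+1}=(n_0-1)/n_* .$$

If distinct leaves $a$ and $b$ have a longest common prefix of length $c(a,b)$, their kernel weight is $\kappa\delta^{-2c(a,b)}$. The weight between a leaf and $*$ is $\lambda_{k+1}\kappa$. Also,

$$\delta^{-2c(a,b)}(x_a-x_b)^2\to1\qquad\text{as }\delta\to0. \tag{B.1}$$

As $\omega\to0$, the weighted sum of squares for a target cell, evaluated at that cell's true coefficients, is $O(\omega)$. So the fitted residuals at all training observations in the target cell are $O(\sqrt\omega)$. Hence the leave-one-out residual tends to zero at every observation whose atom is observed at least twice.

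It remains to predict type 0 at a leaf $a$ when the training set has no type 0 observation in that leaf. Write the fitted polynomial as $v+v_1(x-x_a)+v_2(x-x_a)^2$, so that the prediction is $v$. The residual bound gives $v_1\to0$, $v_2\to\Xi$ and $v=O(1)$ as $\omega\to0$.

Let $n_a\in[1,n]$ count the type 1 observations in leaf $a$. Let $j$ run over the type 0 training observations, which lie in leaves $b_j\ne a$. Divide the normal equation for $v$ by $\Xi\kappa$ and let $\omega\to0$. Types 2 and 3 do not enter this equation, and type 1 observations in other leaves contribute $O(\eta^2)$. The limit of $v$ therefore solves

$$v\Big[\frac{n_a}{n}+\frac1\Xi\Big(\sum_j\delta^{-2c(a,b_j)}+(n_0-1)\delta^2\Big)\Big]=(n_0-1)(1-\delta^2x_a^2)-\sum_j\delta^{-2c(a,b_j)}(x_{b_j}-x_a)^2 .$$

Now let $\Xi\to\infty$ and then $\delta\to0$. By (B.1), $v$ tends to $(n/n_a)(n_0-1-n_0')$, where $n_0'$ is the number of type 0 training observations.

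When a type 0 observation is left out, $n_0'=n_0-1$, and the limit is the true value 0. For the full sample, $n_0'=n_0$, and the limit is at most $-1$. So for suitable $\delta$, $\Xi$ and $\omega$ we have $CV(\gamma^*)\le1/n$, while the full-sample fit errs by at least $1/2$ on at least $2^k/4$ atoms of probability $1/n$. Thus $L(\gamma^*)\ge2^k/(16n)\ge m/(32n)$. □

## C Proofs for Section 5

*Proof of Theorem 5.1.* It suffices to take $M\equiv1$. Draw $n+1$ observations. By exchangeability, $EL(\gamma)=(n+1)^{-1}\sum_iE(\hat g_i-g_i)^2$, where $\hat g_i$ is the leave-one-out fit. By Lemma A.2,

$$(\hat g_i-g_i)^2\le2(\tilde G_i-g_i)^2+32(B+|Y_i|)^2\ell_i .$$

Here $\tilde G_i=\sum_jK_{ij}c_{ij}Y_j$ is the unclipped in-sample fit, with $c_{ij}=X_i'A(Z_i)^+X_j$. These weights satisfy

$$\sum_jK_{ij}c_{ij}X_j=X_i,\qquad\sum_jK_{ij}c_{ij}^2=\ell_i .$$

Fix a box $Q$ and a vector $\beta$, and put $e_j=g_j-X_j'\beta$. Then

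$$\tilde G_i-g_i=\sum_jK_{ij}c_{ij}(u_j+e_j)-e_i .$$

By (1), $E(u^2\mid X,Z)\le2\sigma^2$. For $Z_i\in Q$, the Cauchy–Schwarz inequality and $K_{ij}\le\mathbf 1(Z_j\in Q^*)$ give

$$E\{(\hat g_i-g_i)^2\mid\text{regressors}\}\le C\Big[\ell_i+e_i^2+\ell_i\sum_je_j^2\,\mathbf 1(Z_j\in Q^*)\Big].$$

By Lemma A.2, the $\ell_i$ with $Z_i\in Q$ sum to at most $2^qp$. The box is occupied with probability at most $\min\{1,(n+1)P(Z\in Q)\}$. Sum over $i$ with $Z_i\in Q$, take expectations, minimize over $\beta$, and sum over the boxes. □

*Proof of Corollary 5.2.* The functions $X'\beta(Z)\mathbf 1(|\beta(Z)|\le R,\ |Z^c|\le R)$ converge to $g$ in $L_2(P)$ as $R\to\infty$. The measure $E\{|X|^2\mathbf 1(Z\in\cdot)\}$ is finite on bounded sets. So, for any $\delta>0$, there is a function $\beta_0$, continuous and compactly supported in $z^c$, with $E\{g-X'\beta_0(Z)\}^2\le\delta$.

Apply Theorem 5.1 with $\lambda=0$ and all $h_s$ equal to $h$, taking $\beta=\beta_0(z_Q)$ for some $z_Q\in Q$. Every point lies in at most $C$ of the sets $Q^*$. By uniform continuity, the approximation terms sum to at most $C\delta$ when $h$ is small. For that fixed $h$, $\sum_Q\min\{P(Z\in Q),1/n\}\to0$ by dominated convergence. Now apply (7) and let $\delta\to0$.

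For local polynomial regression, $X$ is a locally bounded function of $Z$ that contains the constant 1. So both hypotheses hold automatically. □

*Proof of Corollary 5.3.* Give the components of $\bar Z$ the smoothing parameters $h_s=h$ and $\lambda_s=0$. Give all other components $h_s=\infty$ and $\lambda_s=1$.

In case (i), $O(h^{-d})$ boxes have positive probability. The product of $V'$ with a Taylor polynomial of $\beta$ of degree $\lceil\alpha\rceil-1\le k$ is a linear function of $X$. It approximates $g$ on $Q^*$ to within $O(h^\alpha)|V|$. So Theorem 5.1 gives $EL(\gamma)=O(h^{-d}/n+h^{2\alpha})$, and we take $h=n^{-1/(2\alpha+d)}$.

In case (ii), at most $m$ boxes have positive probability and there is no approximation error. So $EL(\gamma)=O(1/n)$.

In both cases, (7) with $\varepsilon=1$ completes the proof. □
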